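# Counterfactual Invariance in General Causal Graphs: Exactly When It Transfers and When It Is Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictor is counterfactually invariant if intervening on a nuisance variable never changes its output. Veitch, D'Amour, Yadlowsky and Eisenstein gave sufficient conditions, for two particular causal graphs, under which the best such predictor *transfers* to new domains with the same label distribution, and under which it is *minimax* among all predictors. We give necessary and sufficient conditions for both guarantees in every directed acyclic graph of discrete variables, with hidden variables allowed. Transfer is decided by a d-separation test, for any combination of confounding, selection and mechanism shifts. Minimax optimality, over all reweightings of an arbitrary set of variables, is decided by a polynomial-time pruning of the graph. The second criterion can hold even when no conditioning set separates the label from the discarded features. It also depends on the number of classes, but only through whether there are two or more than two. For confounded causal prediction, we replace the earlier additivity assumption by an exact condition.

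## 1 Introduction

Suppose we train a review classifier so that swapping one actor's name for another never changes its prediction. This costs some accuracy on the training data. In return, we hope for a model that can be trusted where the association between actors and ratings is different. Is the best invariant predictor for the training data still the best invariant predictor there? And could a predictor that does use the names have a better worst case?

Veitch et al. [VDYE21] answer these questions for two graphs. Their Theorem 4.2 gives three sufficient conditions for transfer, and their Theorem 4.4 gives a sufficient condition for minimax optimality. They leave richer causal structures as an open direction. Later work adds further graph families and further sufficient conditions (see Section 6).

We determine all graphs for which each guarantee holds.

1. Theorem 3.2 characterizes transfer. Whenever transfer is guaranteed, the assumption of equal label distributions can also be removed, at the price of at most a prior correction.
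2. Proposition 3.5 gives the exact condition on the mechanisms in the confounded causal case, where the graph alone guarantees nothing.
3. Theorem 4.2 characterizes minimax optimality, for every number of classes.

**Counterfactual Invariance.** We predict a label $Y$ from features $X$, and $Z$ is a variable that should not matter. Write $X(z)$ for the features under the intervention $Z=z$.

**Definition 1.1** ([VDYE21]). A predictor $f$ is *counterfactually invariant* if $f(X(z))=f(X(z'))$ almost surely for all $z,z'$.

All proofs are in Appendix A.

## 2 Causal Structure

### 2.1 Prediction in a General Graph

Let $G$ be a directed acyclic graph on a finite set $V$. It contains the label $Y$, a node $Z\ne Y$, and features $X\subseteq V\setminus\{Y\}$. The remaining nodes may be hidden. Each node counts as its own ancestor and descendant. We split the features into the descendants $D$ of $Z$ and the rest, $W=X\setminus D$. Thus $W$ plays the role of $X_Z^\perp$ in [VDYE21].

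The label takes $K\ge2$ values. A *model* gives every other node a countable state space with at least two elements, and gives every node a strictly positive mechanism $p_i(v_i\mid v_{\mathrm{pa}(i)})$. Positivity is our overlap assumption.

**Lemma 2.1.** *Every function of $W$ is counterfactually invariant. Every model has structural equations under which no other predictor is.*

The first statement is from [KLRS17], and the second is a variant of a result in [FE23]. The graph therefore certifies invariance exactly for the functions of $W$, and we call these the invariant predictors. By the lemma, each counterexample below can be realized so that there are no other counterfactually invariant predictors.

Predictors output probability vectors, and the loss is squared error or cross entropy. The *invariant risk minimizer* under a distribution $P$ is then
$$f_P=P(Y\mid W).$$

### 2.2 Confounding, Selection and Other Shifts

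We allow a set $S$ of additional binary *selection nodes*, which have parents in $V$ and no children. A set $M\subseteq V\cup S$ lists the nodes whose mechanisms may change.

Fix the state spaces and the mechanisms outside $M$. Each choice of positive mechanisms on $M$ gives a *domain*: the law of $V$ given that all selection nodes equal 1. A shifting confounder is a root in $M$, and a shifting selection rule is a selection node in $M$.

**Definition 2.2** (after [VDYE21]). Two domains $P,Q$ with the same state spaces and the same mechanisms outside $M$ are *causally compatible* if $P(Y)=Q(Y)$.

## 3 Performance Out of Domain

For each $i\in M$, add an indicator node $e_i$ with the single edge $e_i\to i$. We write $\perp_d$ for d-separation.

**Definition 3.1.** The shift at $i$ is

- a *covariate shift* if $e_i\perp_d Y\mid W,S$;
- a *label shift* if $e_i\perp_d W\mid Y,S$;
- *inert* if it is a covariate shift and also $e_i\perp_d Y\mid S$.

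**Theorem 3.2.** *Fix the graph, $M$, and $K\ge2$. Then $f_P=f_Q$ for all causally compatible $P,Q$ if and only if at least one of the following holds:*

1. *every shift is a covariate shift;*
2. *every shift is a label shift or is inert.*

*If $P(Y)$ and $Q(Y)$ are allowed to differ, then in case 1 we still have $f_Q=f_P$, and in case 2 we have*
$$Q(y\mid w)\ \propto_y\ P(y\mid w)\,\frac{Q(y)}{P(y)}.\tag{3.1}$$
*If neither case holds, there are causally compatible $P,Q$ on finite state spaces with $P(y\mid w)\neq Q(y\mid w)$ for every $y$ and $w$.*

**Remark 3.3.** In the first two cases of [VDYE21, Theorem 4.2], every shift is a label shift. (In their second case, pure spuriousness and positivity make the mechanism of $Y$ ignore $D$, so the corresponding arrow can be deleted.) Theorem 3.2 also covers graphs in which neither $Y\mid W$ nor $W\mid Y$ is stable across domains.

**Example 3.4.** The audience $U$ affects a rating $Y$ and the genre $Z$. A passage $W_1$ of the review depends on the rating and on a length limit $W_2$:
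$$D\leftarrow Z\leftarrow U\to Y\to W_1\leftarrow W_2 .$$
Let the laws of $U$ and $W_2$ both vary. The first shift is a label shift and the second is inert, so $f_P$ transfers.

**Confounding in the Causal Direction.** The graph $W\to Y\leftarrow U$ with $M=\{U\}$ fails the test. Some restriction on the mechanisms is therefore unavoidable. Veitch et al. assume additivity. The exact restriction is weaker.

**Proposition 3.5.** *Suppose there is no selection, and $M=\{U\}$ for a root $U\notin W\cup\{Y\}$ with $U\perp_d W$. Fix a domain $P$ and a real function $\tau$ of the label. Then $\mathbb E_Q[\tau(Y)\mid W]=\mathbb E_P[\tau(Y)\mid W]$ for all $Q$ causally compatible with $P$ if and only if there is a function $k$ with*
$$\mathbb E[\tau(Y)\mid w,u]=\sum_y k(w,y)\,P(y\mid u)\qquad\text{for all }w,u.$$

For a numerical label, this covers every regression function $g(w)+b(w)\tilde g(u)$ with $\mathbb E\,b(W)\ne0$, including multiplicative and noisy-OR effects. Additivity is the case $b\equiv1$.

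## 4 Optimality

Transfer compares $f_P$ only with other invariant predictors. We now compare it with all functions of $X$.

Fix any set $A\subseteq V$ whose joint law may change, and let $P_0$ be the law of a model on $G$. In this section the domains are
$$Q=\sum_a q(a)\,P_0(\,\cdot\mid A=a),$$
where $q$ is any distribution. The confounding shifts of [VDYE21] have $A=\{U\}$, and their selection shifts have $A=\{Y,Z\}$.

The training domain $P$ has strictly positive $q$. Let $\mathcal Q_P$ be the set of domains with $Q(Y)=P(Y)$. A predictor is *minimax* if it minimizes $\sup_{Q\in\mathcal Q_P}\mathrm{Risk}_Q(f)$ over all predictors $f$.

For a single selection node with parents $A$, being a covariate shift and being a label shift amount respectively to

- **(C)** $Y\notin A$ and $Y\perp_d A\setminus W\mid W$;
- **(L)** $A\cap W=\emptyset$ and $W\perp_d A\setminus\{Y\}\mid Y$.

Optimality needs more than these. Some reweighting of $A$ must make $D$ useless while preserving the law of $Y$. The next definition detects when this is possible.

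Add two sinks to $G$: a copy $\lambda$ of the label, with parent $Y$, and a copy $\delta$ of the discarded features, with parents $D$. Put $O=A\cup W$, and call all other nodes *free*. A *link* is an edge whose tail is free.

The *districts* of a node set $R$ are its connected components under the links inside $R$. The *contacts* of a district $T$ are
$$\partial T=O\cap\big(T\cup\mathrm{pa}(T)\big).$$
Let $R_0$ be the set of ancestors of $O\cup\{\lambda,\delta\}$. Let $B$ be the set of contacts of the district of $\lambda$ in $R_0$.

**Definition 4.1 (Pruning).** The nodes of $W\cup\{\lambda,\delta\}$ are *protected*. If $K\ge3$, so are the nodes of $B$. Starting from $R=R_0$, apply these steps in any order until neither applies:

- delete a district of $R$ that contains neither $\lambda$ nor $\delta$;
- delete an unprotected node that has no child in $R$.

Write $R_\lambda$ and $R_\delta$ for the final districts of $\lambda$ and $\delta$.

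**Theorem 4.2.** *Fix the graph, $A$, and $K\ge2$. The invariant risk minimizer $f_P$ is minimax for every model and every training domain if and only if all of the following hold:*

1. *(C) or (L) holds;*
2. *$\lambda$ and $\delta$ lie in different districts of $R_0$;*
3. *$\partial R_\lambda\cap\partial R_\delta\subseteq W$.*

All three conditions can be checked in polynomial time.

**Observable Signatures.** In practice one enforces a conditional independence in place of counterfactual invariance. The independence alone does not imply invariance [VDYE21, FE23]. Under our criterion, minimizing risk closes this gap.

**Corollary 4.3.** *Suppose (L) and conditions 2 and 3 hold, and $A\cap X=\emptyset$. Then $f_P$ is the unique minimizer of training risk among all predictors with $f(X)\perp\!\!\!\perp A\mid Y$ under $P$.*

## 5 Examples

**The Two Original Graphs.** In [VDYE21], a feature $X_{Y\wedge Z}$ is a child of $Z$ and is adjacent to $Y$. Take selection shifts, $A=\{Y,Z\}$. In both of their graphs, the criterion of Theorem 4.2 holds exactly when the arrow between $X_{Y\wedge Z}$ and $Y$ is removed. This is the graphical form of their pure spuriousness assumption.

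With confounding alone, $A=\{U\}$, the criterion fails even without that arrow. For instance, let $Y$ and $Z$ be noisy copies of a bit $U$, and let $X$ be a noisy copy of $Z$. The association is purely spurious. But $P(Y)$ determines the law of $U$, so $\mathcal Q_P=\{P\}$ and the minimax predictor uses $X$. The selection shifts used in their proof of minimax optimality are thus essential.

**A Common Cause of $W$ and $Z$.** Veitch et al. single this out as a case beyond their theory. Let $W\leftarrow H\to Z\to D$. If $W\to Y$ and $A=\{H,Z\}$, both guarantees hold. If $Y\to W$ and $A=\{Y,Z\}$, neither does.

**Optimality Without Separation.** Take
$$W\leftarrow Y\to C\to Z\to D,\qquad C\leftarrow H\to D,\qquad A=\{Y,C,Z\}.$$
No subset of $\{W,C,Z\}$ d-separates $Y$ from $D$. However, pruning deletes the district $\{Z\}$ and then the childless node $C$. This leaves $\partial R_\delta=\{Z\}$ and $\partial R_\lambda=\{Y\}$. So $f_P$ is minimax, although the association need not be purely spurious.

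**Two Classes Versus Three.** Take $W\leftarrow Y\to C\leftarrow Z\to D$ and $A=\{C,Z\}$. For $K=2$, pruning deletes $C$, and then $Z$ is no longer a contact of $R_\lambda$. So $f_P$ is always minimax. For $K\ge3$, the node $C$ is protected, $Z$ remains a shared contact, and the guarantee fails.

## 6 Related work

The closest extension of [VDYE21] is by Wang and Veitch [WV22], who study robustness in three families of graphs with a shifting root confounder. Other papers give sufficient conditions for an invariant predictor to be optimal when the dependence between label and nuisance changes [Mak+22, PZOR22, AV23, Sch+24]. They typically use a domain in which the label and nuisance are independent. The last step of our sufficiency proof, and the proof of Corollary 4.3, follow the same pattern. Our contribution is to decide when a suitable domain must exist, and to show that optimality can fail otherwise.

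Indicator nodes and d-separation tests for stable conditionals are standard [PB11, Mag+18], and (3.1) is the prior correction of [SLD02]. Theorem 3.2 identifies which mixtures of shifts are harmless once $P(Y)$ is fixed, and proves that there are no others.

Another line of work gives sufficient conditions for worst-case optimality of stable predictors [RSTP18, SSS19, Liu+23], most recently for stable blankets [KSP26]. Those results concern different families of target distributions, mostly generated by interventions, and Theorem 4.2 does not subsume them. The relevance of dormant independence [SP08], which underlies our third example, was noted in [SSS19].

Our tools come from hidden-variable graphical models. The district factorization is due to Tian and Pearl [TP02]. Pruning is a form of the closure operation used by Evans [Eva21], and the sum construction in Appendix A.5 adapts his spanning-tree construction for making two variables equal. Fixing the label distribution requires further arguments. These are an interpolation argument for two classes, counterexamples in which the label distribution forces selection, and a way to pass several signals through one binary label.

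## 7 Discussion

Both out-of-domain guarantees for counterfactual invariance can be read off the causal graph. When a criterion fails, a particular model may still behave well, as in Proposition 3.5. Any guarantee must then use information beyond the graph.

We assumed countable state spaces and positive mechanisms. Our counterexamples are finite except in one case: $K=2$, $Y\notin A$, and only condition 3 fails. There we use integer-valued variables, and we do not know whether finite ones always suffice. Finally, Theorem 4.2 treats one jointly reweighted set. A complete minimax criterion for several separately varying mechanisms remains open.

## A Proofs

A *walk* may repeat nodes. It is *open given $C$* if its interior colliders lie in $C$ and its interior non-colliders do not. For disjoint sets $V_1,V_2,C$, the following are equivalent [LDLL90, Kos02]:

- $V_1\perp_d V_2\mid C$;
- no walk between $V_1$ and $V_2$ is open given $C$;
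- $C$ separates $V_1$ from $V_2$ in the moral graph of the ancestors of $V_1\cup V_2\cup C$.

Each implies the corresponding conditional independence.

An *arm* is a walk that starts at $Y$ and never returns to it. It is *incoming* if its first edge points into $Y$, and *outgoing* otherwise.

In counterexamples, each node other than $Y$ is a vector of coordinates. Different visits of walks to a node use different coordinates. A node that receives no coordinate is an independent fair coin.

### A.1 Proof of Lemma 2.1

Intervening on $Z$ does not change $W$, which proves the first claim.

For the second, give each node an independent draw from its mechanism for every configuration of its parents. The node takes the draw indexed by its actual parents. Call two configurations $v,v'$ of $V$ *paired* if $v_Z\ne v'_Z$ and every other node where they differ has a parent where they differ. With positive probability, the interventions $Z=v_Z$ and $Z=v_Z'$ then produce $v$ and $v'$. So a counterfactually invariant predictor agrees on paired configurations.

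Suppose $v',v''$ differ only at a descendant $j$ of $Z$. If $j=Z$, they are paired. Otherwise, take a directed path from $Z$ to $j$, and let $v$ differ from $v'$ exactly at the nodes before $j$ on this path. Then $v$ is paired with both $v'$ and $v''$. Hence the predictor does not depend on $j$. ∎

### A.2 Proof of Theorem 3.2

**Sufficiency.** Pass from $P$ to $Q$ by changing one mechanism at a time. Consecutive domains are conditionals, given $S=1$ and two values of $e_i$, of one distribution that factorizes on the augmented graph. So a covariate shift preserves the law of $Y\mid W$, and a label shift preserves that of $W\mid Y$. An inert shift preserves the laws of both $Y\mid W$ and $Y$.

This settles case 1. In case 2, every step satisfies (3.1), and (3.1) is transitive.

**Necessity: finding an obstruction.** Suppose both cases fail. We only use walks with no interior indicator, since a segment $k\leftarrow e_k\to k$ of an open walk can be collapsed to $k$. We claim that one of the following exists.

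- **(α)** An arm to an indicator, open given $W\cup S$, with a collider in $W$.
- **(β)** Two incoming arms, open given $S$ and with no interior node in $W$. One ends at an indicator and the other in $W$.
- **(γ)** Two arms to indicators, open given $S$. One avoids $W$ and the other visits $W$.

Assume there is no (α). Some shift is not a covariate shift, so some arm $\pi$ to an indicator is open given $W\cup S$. It avoids $W$, and is therefore open given $S$.

Some shift $j$ is neither a label shift nor inert. Since it is not inert, some arm $\rho$ to $e_j$ is open given $S$ or given $W\cup S$. In the absence of (α), it is open given $S$ in both cases. If $\rho$ visits $W$, we have (γ), so suppose it does not.

Since $j$ is not a label shift, some walk $\sigma$ from $e_j$ to $W$ is open given $\{Y\}\cup S$. Stop it at its first node $w\in W$. If $\sigma$ visits $Y$, every visit is a collider. Its parts before the first visit and after the last visit give (β).

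Otherwise $j\notin W\cup\{Y\}$. Follow $\rho$ up to its last visit to $j$, follow $\sigma$ from $j$ to $w$, and return along $\sigma$ to $e_j$. The junction at $j$ is a collider if $j\in S$ and a fork otherwise, so it is open. If the turn at $w$ is a collider, this arm is of type (α). If not, it forms (γ) together with $\pi$. This proves the claim.

In (γ) we may assume that the arms are not both incoming. Otherwise, stopping the second at its first node in $W$ gives (β).

**Necessity: constructing the domains.** Let $Y\in\{-1,1\}$, and give every other visit to a node of $V$ a coordinate in $\{-1,1\}$. Replace each final indicator by a parameter in $(-1,1)$.

A coordinate with no parents on the arms is a fair sign. Any other coordinate $x$ has law $\frac12(1+\frac12xm)$, where $m$ is the product of its parents on the arms. A visit to a selection node contributes the factor $\frac12(1+\frac12m)$ to that node's probability of being 1. Unvisited selection nodes are fair coins. These mechanisms are positive, and only those in $M$ involve the parameters.

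Each interior non-collider occurs in exactly two consecutive factors. We sum out those not in $W$ using
$$\sum_{x=\pm1}(1+ax)(1+bx)=2(1+ab).$$
In cases (α) and (β) this gives
$$P_\theta(y,w)\propto 1+c\,\theta\,y\,w_1\cdots w_n ,$$
where $c>0$ and $w_1,\dots,w_n$ are the $n\geq1$ coordinates in $W$. The label is uniform for every $\theta$. The values $\theta=0$ and $\theta=\frac12$ give different conditionals at every $(y,w)$.

In case (γ) we obtain, with positive constants,
$$P_{\theta,\theta'}(y,w)\propto(1+c\theta y)(1+c_0yw_1)(1+c_1w_1w_2)\cdots(1+c_nw_n\theta').$$
The label is uniform whenever $c\theta+c_0\cdots c_n\theta'=0$. Compare $(0,0)$ with a small nonzero solution. At every $w$, the conditional odds differ by the factor $(1+c\theta)/(1-c\theta)\neq1$.

For $K>2$, split the label $+1$ uniformly at random into $K-1$ labels that all children treat alike. ∎

### A.3 Proof of Proposition 3.5

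Put $m(w,u)=\mathbb E[\tau(Y)\mid w,u]$. Since $U$ and $W$ are independent in every domain,
$$\mathbb E_Q[\tau(Y)\mid w]=\sum_uQ(u)\,m(w,u).$$
Under the stated representation, this equals $\sum_yk(w,y)Q(y)$, which proves sufficiency.

Conversely, let $r$ be finitely supported, with $\sum_ur(u)P(y\mid u)=0$ for all $y$. For small $\epsilon$, the law $P(u)+\epsilon r(u)$ defines a compatible domain. Hence $\sum_ur(u)m(w,u)=0$. A linear functional that vanishes on the common kernel of finitely many others is a linear combination of them. Its coefficients give $k(w,\cdot)$. ∎

### A.4 Proof of Theorem 4.2: Sufficiency

**Facts about districts.** At every stage of pruning, $R$ contains all free parents of its nodes. This holds for $R_0$ and is preserved by both steps. It follows that each node of a district $T$ is an ancestor of $O\cup(T\cap\{\lambda,\delta\})$.

The sets $\{v\}\cup\mathrm{pa}(v)$ are cliques in the moral graph, and for linked nodes they share a free node. So any two nodes of $T\cup\mathrm{pa}(T)$ are joined by a moral path whose interior consists of free nodes of $T$. This gives the first two facts below.

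- **(F1)** Under (L), a district containing neither $\lambda$ nor $\delta$ cannot have contacts in both $A\setminus\{Y\}$ and $W$. Indeed, the moral path between them would avoid $Y$, because a free $Y$ lies in the district of $\lambda$.
- **(F2)** If condition 2 fails, then $Y$ is free and some arm to $\delta$ is open given $O$. If condition 2 holds, $Y$ is free and $b\in B$, then some arm to $b$ is open given $O\setminus\{b\}$ and visits $b$ only once.
- **(F3)** Assume condition 1. On an arm from (F2), the colliders, together with the endpoint $b$ if there is one, lie all in $W$ or all in $A\setminus W$. Under (C) they all lie in $W$, since the first one in $A\setminus W$ would violate (C). Under (L), consecutive ones in $A$ and $W$ would violate (L).
- **(F4)** If $K\ge3$ and condition 2 holds, then $\partial R_\lambda=B$. Indeed, the initial district of $\lambda$ never loses a node. Its nodes in $O$ are protected, and its free nodes other than $\lambda$ have a child inside it.

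For a district $T$, let $\phi_T$ be the product of its mechanisms, summed over its free nodes other than $\lambda,\delta$. It is a function of the contacts of $T$, of the value $y$ of $\lambda$ if $\lambda\in T$, and of the value $d$ of $\delta$ if $\delta\in T$. Over the districts of $R_0$,
$$P_0(o,y,d)=\prod_T\phi_T.\tag{A.1}$$
Now assume conditions 1–3.

**Case (C).** By condition 2, $y$ and $d$ occur in different factors of (A.1). So $P_0(y\mid o,d)=P_0(y\mid o)=P_0(y\mid w)$. Thus $f_P$ is a Bayes predictor in every domain, and is minimax.

**Case (L).** All domains in $\mathcal Q_P$ give $(W,Y)$ the same law. It suffices to find $Q^*\in\mathcal Q_P$ with $Y\perp\!\!\!\perp D\mid W$, because then every $f$ satisfies
$$\sup_{Q\in\mathcal Q_P}\mathrm{Risk}_Q(f)\ \ge\ \mathrm{Risk}_{Q^*}(f)\ \ge\ \mathrm{Risk}_{Q^*}(f_P)=\sup_{Q\in\mathcal Q_P}\mathrm{Risk}_Q(f_P).$$

Call a function $F(w,y,d)$ of finite positive mass *attainable* if $F=\sum_ac(a)P_0(a,w,y,d)$ with $c\ge0$. After normalization, it is the law of $(W,Y,D)$ in a domain. Call $F$ *split* if it has the form $F_1(w,y)F_2(w,d)$. We need an attainable split function with label distribution $P(Y)$.

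For each stage $R$ and each value $a$, define
$$F_{R,a}(w,y,d)=g_R(w,y)\prod_{T\text{ district of }R}\phi_T .$$
Here $g_R$ is the product of $\phi_T$ over those districts with a contact in $W$ that have been deleted by the first pruning step. By (F1), these factors involve $a$ at most through $a_Y$. If $Y\in A$, we replace $a_Y$ by $y$ in them, which is harmless because $\lambda$ contributes $\mathbf 1[y=a_Y]$.

Each $F_{R,a}$ is split by condition 2, and is nonzero. Its mass is at most 1, since every variable being summed has its own mechanism in the product. Pruning acts on it as follows.

- Deleting a childless free node, or a district with a contact in $W$, changes nothing.
- Deleting any other district divides $F_{R,a}$ by a positive number depending only on $a$.
- Deleting a childless $v\in A$ replaces $F_{R,a}$ by $\sum_{a_v}F_{R,a}$. Here $v\ne Y$, since $Y$ has the child $\lambda$.

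By (A.1) and induction, every $F_{R,a}$ is attainable.

*Suppose $K\ge3$.* Write $b=a_{B\cap A}$. By (A.1), $P_0(y\mid a,w)$ depends on $a$ only through $b$. By (L), it is proportional in $y$ to $P_0(y\mid a)P_0(w\mid y)$. So $P_0(y\mid a)$ depends only on $b$.

Nodes of $B$ are never summed out. The normalized final function $F_{R,a}$ is therefore a mixture of conditionals with the same value of $b$, and has label distribution $P_0(Y\mid b)$. Fix the coordinates of $a$ outside $B$, and mix these normalized functions with weights $P(b)$. The mixture has label distribution $P(Y)$. It is split, because condition 3 and (F4) make $\phi_{R_\delta}$ independent of $b$.

*Suppose $K=2$.* Call two functions *joined* if a finite chain of line segments of attainable split functions connects them. When a childless $v\in A$ is deleted, changing $a_v$ affects only the factor of the district of $v$. All nonnegative combinations of the summands in $\sum_{a_v}F_{R,a}$ are therefore split. Hence $F_{R_0,a}$ is joined to its final version.

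At the final stage, condition 3 says that changing one coordinate of $a$ affects at most one of $\phi_{R_\lambda}$ and $\phi_{R_\delta}$. So all final functions are joined to one another. Therefore so are all the functions $F_{R_0,a}$.

The number $P(Y=1)$ lies between $P_0(Y=1\mid a)$ and $P_0(Y=1\mid a')$ for some $a,a'$. The normalized probability of $Y=1$ is continuous along a chain joining $F_{R_0,a}$ to $F_{R_0,a'}$. The intermediate value theorem gives $Q^*$. ∎

### A.5 Proof of Theorem 4.2: Necessity

**Step 1: condition 1 fails.** Apply Theorem 3.2 with a single varying selection node whose parents are $A$. We get finite domains $P,P'$ with $\mathcal Q_P=\mathcal Q_{P'}$, whose invariant minimizers differ at every $(y,w)$.

By strict convexity, the loss of $(f_P+f_{P'})/2$ is below the average of their losses by a fixed positive amount at every $(y,w)$. So at least one of $f_P,f_{P'}$ is not minimax.

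From now on assume condition 1. In each remaining case we construct models, training domains $P$ and classifiers $\hat y(X)$ such that
$$\sup_{Q\in\mathcal Q_P}Q(\hat y\ne Y)\to0,\qquad\text{while }\mathrm{Risk}_P(f_P)\text{ stays bounded away from }0.\tag{A.2}$$
This suffices. If the error is at most $\epsilon$, mixing $\hat y$ with the uniform prediction at weight $\epsilon$ gives worst-case risk $O(\epsilon\log(1/\epsilon))$.

Our finite constructions have some zero probabilities, but always have $P_0(a)>0$ for all $a$. Mixing every mechanism with a little uniform noise then gives a positive model and changes all $P_0(\cdot\mid a)$ arbitrarily little. We call this *smoothing*. It also gives positive probability to unused labels.

**Step 2: condition 2 fails.** Take the arm to $\delta$ from (F2). Its $m$ colliders cut it into $m+1$ collider-free pieces, each with a unique source. Draw independent bits $h_0,\dots,h_m$ at the sources and copy them along their pieces. Give the $i$th collider the value $c_i=h_{i-1}\oplus h_i$. Then $Y=h_0$, and $h_m$ is a coordinate of $D$. By (F3), there are two cases.

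If all colliders lie in $W$, use fair bits and $P=P_0$. Then $Y$ is independent of $W$, but $Y=h_m\oplus c_1\oplus\dots\oplus c_m$ is a function of $X$. Smoothing gives (A.2).

Otherwise all colliders lie in $A\setminus W$. Let each bit equal 1 with probability $2/3$. The odds of $Y=1$ given $c$ equal $2^{m+1}$ at $c=0$ and are smaller elsewhere. Let $\Delta>0$ be the gap between the largest and second largest values of $P_0(Y=1\mid c)$.

Choose $P$ with $P(c\ne0)=\eta$. Every $Q\in\mathcal Q_P$ then has $Q(c\ne0)\le\eta/\Delta$, or at most $3\eta/\Delta$ after sufficiently slight smoothing. Before smoothing, $c=0$ implies $h_m=Y$. Also, $W$ is uninformative and $P(Y=1)$ stays away from 0 and 1. Letting $\eta\to0$ gives (A.2).

**Step 3: a sum construction.** Now assume that conditions 1 and 2 hold and condition 3 fails. This step adapts [Eva21, Section 6].

A *route* is a directed path of positive length whose interior avoids $O\cup\{Y\}$. Two nodes are *tied* if some node outside $O\cup\{Y\}$ has routes to both. A free $Y$ is also tied to each node to which it has a route.

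Let $J\subseteq O$, and let $s$ be $\delta$ or a free $Y$. A *frame* for $J$ with root $s$ is a set $N\subseteq O$ such that

- $N\cup\{s\}$ is connected by ties, and
- every node in the symmetric difference $N\triangle J$ has a route to $N\cup\{s\}$.

Given a frame and an abelian group $\Gamma$, we assign a coordinate $x_u\in\Gamma$ to each $u\in N\cup J$. Choose a spanning tree of ties rooted at $s$, and write $\mathrm{kids}(t)$ for the children of $t$ in this tree.

For $t\in N$, draw $h_t\in\Gamma$ at the common origin of the tie between $t$ and its tree parent, and copy it along both routes. If the tie is a route from $Y$, draw $h_t$ at the child of $Y$ on that route and copy it to $t$.

For $u\in N\triangle J$, copy $x_u$ along one route to $N\cup\{s\}$. Let $I_t$ be the sum of the values arriving at $t$ from $N\setminus J$, minus the sum of those arriving from $J\setminus N$. Set
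$$x_t=h_t-\sum_{c\in\mathrm{kids}(t)}h_c+I_t\qquad(t\in N).\tag{A.3}$$
The remaining nodes of $J$ draw their own values $x_u=h_u$. Summing (A.3) over $N$ gives
$$\xi:=\sum_{c\in\mathrm{kids}(s)}h_c-I_s=\sum_{u\in J}x_u.\tag{A.4}$$
If $s=\delta$, then $\xi$ can be computed from $D$.

The map $h\mapsto x$ is a bijection. We compute $x$ from $h$ in topological order, and recover $h$ from $x$ working from the leaves to the root. The same holds for two disjoint frames for $J$ used together, with $x_u=h_u$ only for nodes in neither frame.

The final districts supply frames. Consider $R_\delta$ with root $\delta$, or, if $Y$ is free, $R_\lambda\setminus\{\lambda\}$ with root $Y$. Call the root and the district's nodes in $O$ *terminals*. Every other node $v$ has a child in the district, so it has a route to some terminal $\mathrm{end}(v)$. Put $\mathrm{end}(t)=t$ for terminals.

For each link $u\to v$, the nodes $\mathrm{end}(u)$ and $\mathrm{end}(v)$ are equal or tied. So the terminals are connected by ties. Moreover, every node of $O$ with a child in the district has a route to a terminal.

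**Step 4: $Y\in A$.** Here $R_\lambda=\{\lambda\}$, $B=\{Y\}$ and $Y\in\partial R_\delta$. Put $N=O\cap R_\delta$ and $J=\{Y\}\cup(W\cap N)$. Every node of $N\triangle J$ has a child in $R_\delta$, so $N$ is a frame with root $\delta$.

Use $\Gamma=\mathbb Z_K$ with independent uniform $h$, and let $Y=x_Y$. The $x_u$ are independent and uniform, so $Y$ is independent of $W$. By (A.4), $Y$ is a function of $(W,D)$. Taking $P=P_0$ and smoothing gives (A.2).

**Step 5: frames when $Y\notin A$.** Put
$$J=(\partial R_\lambda\cap\partial R_\delta)\setminus W.$$
This is a nonempty subset of $B\setminus W$. By (F2) and (F3), (C) fails, so (L) holds. Hence no tie or route joins $A$ to $W$, and we may discard the terminals in $W$.

A node of $(A\cap R_\delta)\setminus J$ is unprotected, using (F4) when $K\ge3$. It has no child in $R_\lambda$, so it has one in $R_\delta$. A node of $J\setminus R_\delta$ has a child in $R_\delta$ by definition. Therefore $A\cap R_\delta$ is a frame for $J$ with root $\delta$. When $K=2$, the same argument makes $A\cap R_\lambda$ a frame for $J$ with root $Y$.

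In the last two steps, $W$ consists of independent coins.

**Step 6: $Y\notin A$ and $K=2$.** Use both frames, with $\Gamma=\mathbb Z$ and $Y\in\{-1,1\}$. Fix $\beta>0$. If $h_t$ belongs to a tie that is a route from $Y$, give it the law proportional to
$$e^{-2\beta|h|+\beta yh}.$$
By symmetry, its normalizing constant does not depend on $y$. Give every other $h_t$ the law proportional to $e^{-2\beta|h|}$.

Let $\xi'$ be the sum $\xi$ for root $Y$, with the terms of the first kind omitted. It can be computed from the parents of $Y$. Set
$$p(y\mid\xi')\propto e^{\beta y(\xi'+1/2)}.$$
Since $h\mapsto x$ is a bijection, every $a$ has positive probability, and (A.4) gives
$$P_0(y\mid a)\ \propto_y\ \exp\Big(\beta y\Big(\tfrac12+\sum_{u\in J}x_u\Big)\Big).$$
The other frame makes $\hat y=\mathrm{sign}(\frac12+\sum_Jx_u)$ a function of $D$. Its error given any $a$ is at most $e^{-\beta}$. Choose $P$ so that the two signs are equally likely. Letting $\beta\to\infty$ gives (A.2), except that we must still make the mechanisms positive.

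Add an independent integer error to each deterministic coordinate. Let the vector $k$ of errors have law proportional to $\eta^{\|k\|_1}$. For each fixed $k$, the map $h\mapsto x$ is still a bijection. Both $h$ and the value of $\xi'$ read by $Y$ are linear functions of $(x,k)$.

The log probabilities above are Lipschitz in $h$ and $\xi'$. So there is a constant $c$, depending only on $\beta$ and the graph, with
$$\Pr(y,x,k)\le(\eta e^{c})^{\|k\|_1}\Pr(y,x,0).$$
Thus $\Pr(k\ne0\mid a)\to0$ uniformly in $a$ as $\eta\to0$. Given $k=0$, we recover the previous construction. So (A.2) holds for positive models.

**Step 7: $Y\notin A$ and $K\ge3$.** Use the frame with root $\delta$, with $\Gamma=\mathbb Z_2$ and fair bits. Then $\hat y=\bigoplus_{b\in J}x_b$ is a function of $D$. We use three labels $0,1,*$, and add coordinates that make $Y$ almost always equal to $\hat y$ or $*$.

Fix $b_0\in J$. For $y\in\{0,1\}$, put $g_{b_0}(y)=y$, and put $g_b(y)=0$ for $b\ne b_0$. Put $g_b(*)=*$ for all $b$.

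For each $b\in J$, take the arm from (F2). Its colliders lie in $A$ by (F3). Place a binary *test* at each collider. The tests cut the arm into pieces, and each piece copies the value of its source. If the last edge points into $b$, place one more test at $b$, followed by a final piece consisting only of $x_b$. In all cases the final piece carries $x_b$.

Let $r$ be the number of outgoing arms and $\ell$ the total number of tests. Put $\gamma=1+1/(\ell+1)$. For small $\theta>0$, define the mechanisms as follows.

- The first piece of an outgoing arm carries $g_b(Y)$.
- Every other non-final piece independently carries $0,1,*$ with probabilities $\theta,\theta,1-2\theta$.
- The label takes a value $y\in\{0,1\}$ with probability $\theta^r$ if the first piece of every incoming arm carries $g_b(y)$, and with probability 0 otherwise. The remaining mass goes to $*$. If $r=0$, the arm to $b_0$ is incoming, so at most one $y$ qualifies.
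- A test is *matched* if its two pieces carry the same value in $\{0,1\}$. It passes with probability $\frac12$ if matched, and with probability $\theta^\gamma$ otherwise.

Every $a$ has positive probability. Fix $a$, which specifies $x$ and all test outcomes. For a configuration of $Y$ and the pieces, let $n$ count the non-final pieces not carrying $*$, and let $m$ count the tests that are both passed and matched. Up to a factor depending only on $a$ and $\theta$, each possible configuration has probability of order
$$\theta^{\,n-\gamma m}\qquad(\theta\to0).\tag{A.5}$$
Pairing each test with the piece before it shows that $m\le n\le\ell$.

Suppose $Y=y\in\{0,1\}$ and $m=n$. The first piece of each arm carries $g_b(y)$, and matched tests propagate this value to $x_b$. Hence $\hat y=y$.

So any configuration with $Y\notin\{\hat y,*\}$ has $m<n$. Its exponent in (A.5) is at least $1-\ell/(\ell+1)>0$. If such a configuration exists, then $\ell\ge1$. The configuration in which $Y$ and all non-final pieces equal $*$ is then possible, and has exponent 0. Therefore
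$$\max_aP_0\big(Y\in\{0,1\},\,Y\ne\hat y\mid a\big)\to0.\tag{A.6}$$

For $y\in\{0,1\}$, choose $a^y$ so that all tests pass and $x_b=g_b(y)$ for all $b\in J$. The exponent in (A.5) is minimized only at $m=n=\ell$. This is attained, and it forces every piece on the arm to $b$ to carry $g_b(y)$, and hence $Y=y$. So $P_0(Y=y\mid a^y)\to1$.

Let $P$ put mass tending to $\frac12$ on each of $a^0$ and $a^1$. Then $P(Y=0)$ and $P(Y=1)$ tend to $\frac12$. For every $Q\in\mathcal Q_P$,
$$Q(\hat y\ne Y)\le P(Y\notin\{0,1\})+\max_aP_0\big(Y\in\{0,1\},\,Y\ne\hat y\mid a\big).$$
By (A.6), the right side tends to 0, and it still does after sufficiently slight smoothing. This gives (A.2) and completes the proof. ∎

### A.6 Proof of Corollary 4.3

By (L), $f_P$ satisfies the constraint. If $f$ satisfies it, then the law of $f(X)$ given $Y$ is the same in every domain in $\mathcal Q_P$. With $Q^*$ from Appendix A.4,
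$$\mathrm{Risk}_P(f)=\mathrm{Risk}_{Q^*}(f)\ \ge\ \mathrm{Risk}_{Q^*}(f_P)=\mathrm{Risk}_P(f_P).$$
Since $A\cap X=\emptyset$, every value of $X$ has positive probability under $Q^*$. Both losses are strictly proper, so equality forces $f=f_P$. ∎
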